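\documentclass[reqno, 12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}
\title[False roots of conditioned stochastic approximation]
{False Roots of a Stochastic Approximation Process Conditioned on a Moderate Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{n+1}=X_n+\frac{b}{n+1}[g(X_n)+U_{n+1}]$ be a real stochastic approximation process with bounded i.i.d.\ errors and stable root $x^*$, and suppose that $a=-bg'(x^*)>1/2$. We ask whether the earlier iterates still approach $x^*$ when the process is conditioned on $X_n-x^*>\eps_n$, where $\eps_n\to0$. They do if $a>1$. If $a<1$, they do precisely when $m_n=n\eps_n^{1/(1-a)}$ stays bounded. When $m_n\to\infty$, $g$ is strictly decreasing and $x+bg(x)$ has a single peak to the right of $x^*$, the conditioned iterates stay, throughout $1\ll k\ll m_n$, at the point $y$ where $bg'(y)=-1$, provided the errors are large enough to reach it. This false root depends neither on $\eps_n$ nor on the law of the errors. We also obtain the limit profile of the whole conditioned trajectory, and a localization theorem for every strictly decreasing $g$.
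\end{abstract}

\keywords{Stochastic approximation; moderate deviations; conditional limit theorem; turnpike property.}
\subjclass[2020]{62L20, 60F10}
\maketitle

\section{Introduction}
The procedure of Robbins and Monro \cite{R-M} locates the zero $x^*$ of a function $g:\rr\to\rr$ whose values can be observed only with error. With harmonic step sizes it reads
\begin{equation}\label{sa}
X_{n+1}=X_n+\frac{b}{n+1}\big[g(X_n)+U_{n+1}\big],\qquad X_0=x_0\in\rr,
\end{equation}
where $b>0$ and the $U_n$ are centered errors. Its behavior near the root is governed by the number
$$
a=-bg'(x^*).
$$
Blum \cite{B} proved almost sure convergence. Chung \cite{C} and Sacks \cite{S} proved that $\sqrt n(X_n-x^*)$ is asymptotically normal when $a>1/2$, and Woodroofe \cite{W} studied the large deviations of the process. A moderate deviation principle was obtained by Miao and Dong for bounded i.i.d.\ errors (see the account in \cite{S-Y-M}), and by Shi, Yin and Miao \cite{S-Y-M} for bounded martingale differences. The theorem in \cite{S-Y-M} assumes $bg'(x^*)<-1$, that is, $a>1$. This is more than asymptotic normality requires, and one may wonder whether anything really happens at $a=1$.

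We show that something does happen there, and that it concerns the way in which a moderate deviation is produced. The question is the following. \emph{Given that $X_n-x^*>\eps_n$, where $\eps_n\to0$, were the earlier iterates converging to $x^*$?}

As an illustration, take $b=1$ and $g(x)=-x$, so that $X_n$ is the sample mean of the errors. If these are i.i.d., then $\ee[X_k\mid X_n]=X_n$ for $1\le k\le n$: a small final deviation is shared equally by all the observations. For linear $g$ and $a>1/2$, the regression coefficient of $X_k$ on $X_n$ is instead about $(n/k)^{1-a}$. When $a<1$, a vanishing deviation at time $n$ therefore points to a deviation of order one at time
\begin{equation}\label{mn}
m_n=n\,\eps_n^{1/(1-a)} .
\end{equation}
Linearization says nothing about the times before $m_n$. Our main theorem states that the conditioned algorithm spends them at a false root, namely the solution $y>x^*$ of
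$$
bg'(y)=-1 .
$$
So the constant $-1$ in the hypothesis of \cite{S-Y-M} has two meanings. It is the threshold for conditional consistency, and it determines where the process goes when consistency fails.

The closest earlier results that we know concern deviations of fixed size. Franchini \cite{F-1,F-2} proved sample path large deviation principles for nonlinear urns and studied their optimal paths. Budhiraja and Waterbury \cite{B-W} expressed the rate function of a reinforced chain through a discounted control problem with infinite horizon. Path large deviations for general stochastic approximations are treated by Hult et al.\ \cite{H}. Jack and Harris \cite{J-H} showed, by physical arguments, that large deviations of the superdiffusive elephant random walk (the analogue of $a<1/2$) arise from a long initial excursion to the extreme velocity, and they used such excursions to bound probabilities in other models. The power law $(n/k)^{1-a}$ is one of the two solutions of the linear instanton equation in \cite[(26)]{J-H}.

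Neither a large nor a moderate deviation principle answers our question. For $1/2<a<1$ the conditioning event has logarithmic probability of order $-n\eps_n^2$. The whole excursion costs only $O(m_n)=o(n\eps_n^2)$, and changing the position at time $k$ costs only $O(k)$. We get around this with a comparison inequality, Lemma \ref{lem-comp}, which replaces the conditioning at time $n$ by a conditioning at time $k$. Each scale can then be treated at its own speed, and the errors can be summed over $k$.

Three classical ideas are used. The comparison inequality rests on Siegmund's duality for monotone Markov processes \cite{Si}. Optimal paths of scalar autonomous control problems are monotone, as shown by Hartl \cite{Ha}; we prove the version that we need. Finally, in reversed logarithmic time the equation $bg'(y)=-1$ is the modified golden rule of optimal growth theory \cite{Ca}, with discount rate one.

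Section 2 states the results and Section 3 proves them. The letters $c$ and $C$ stand for positive constants that may change from line to line. They never depend on time indices or on the level in the conditioning.

\section{Main results}
Let $(X_n)_{n\ge0}$ satisfy (\ref{sa}). The following conditions are in force throughout.
\begin{enumerate}[$(1)$]
\item The errors $(U_n)_{n\ge1}$ are i.i.d., with $\ee U_1=0$, $\ee U_1^2=\sigma^2>0$ and $|U_1|\le K_u$.
\item The function $g$ is twice differentiable, and $|g''|\le K_a$.
\item We have $g(x^*)=0$, $g'(x^*)<0$ and, for positive constants $K_1,K_2$,
$$
K_1|x-x^*|\le|g(x)|\le K_2|x-x^*|,\qquad x\in\rr .
$$
\end{enumerate}
These are the conditions of \cite{S-Y-M}, specialized to i.i.d.\ errors. Write
$$
\pp_{n,u}=\pp(\,\cdot\mid X_n-x^*>u),
$$
and $\ee_{n,u}$ for the corresponding expectation. Statements and suprema involving $\pp_{n,u}$ refer only to pairs $(n,u)$ for which the conditioning event has positive probability. If $a>1/2$ and $\eps_n\to0$, then $(n,\eps_n)$ is such a pair for all large $n$, by (\ref{lower}) below.

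The first result follows the conditioned process backwards for as long as it stays close to the root.

\begin{thm}\label{thm-1}{\bf (Exponential inequality for the conditioned process)}
Let $a>1/2$ and $\max\{0,1-a\}<\gamma<1/2$. There are $\delta,c,C>0$ with the following property. For $\eps>0$ and $1\le k\le n$, put
$$
\mu_k=\eps\Big(\frac nk\Big)^{1-a},\qquad \Delta_k=\eps^\delta+\sum_{j=k}^n\frac{\mu_j^\delta}{j}.
$$
If $1\le M\le n$ and $\Delta_M\le c$, then
$$
\pp_{n,\eps}\Big(|X_k-x^*-\mu_k|>C(\mu_k\Delta_k+k^{-\gamma})\ \text{for some } k\in[M,n]\Big)\le Ce^{-M^c}.
$$
\end{thm}

We call the process \emph{conditionally consistent along $(\eps_n)$} if, for every $\eta>0$,
\begin{equation}\label{cons}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \pp_{n,\eps_n}\Big(\max_{M\le k\le n}|X_k-x^*|>\eta\Big)=0 .
\end{equation}
With $\pp$ in place of $\pp_{n,\eps_n}$, this is the almost sure convergence of $X_k$ to $x^*$.

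\begin{thm}\label{thm-2}{\bf (Threshold for conditional consistency)}
Let $0<\eps_n\to0$.
\begin{enumerate}[$(i)$]
\item If $a>1$, then (\ref{cons}) holds.
\item If $a=1$, then (\ref{cons}) holds provided $\eps_n=O(n^{-\beta})$ for some $\beta>0$.
\item If $1/2<a<1$, the process is conditionally consistent along $(\eps_n)$ if and only if the sequence $m_n$ in (\ref{mn}) is bounded.
\end{enumerate}
\end{thm}

\begin{rem}
Write $\eps_n=b_n/\sqrt n$. Part $(iii)$ says that consistency survives exactly when $b_n=O(n^{a-1/2})$. The deviations considered in \cite{S-Y-M} are those with $b_n\to\infty$ and $\eps_n=O(n^{-\beta})$ for some $\beta>0$. Hence, for $a>1/2$, the process is conditionally consistent along all of them if and only if $bg'(x^*)\le-1$. Part $(ii)$ does need a restriction on $\eps_n$; see Remark \ref{rem-fixed}.
\end{rem}

\begin{rem}
The moderate deviation rate does not detect this threshold. For every $a>1/2$, the proof of Lemma \ref{lem-local} gives
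$$
\log\pp(X_n-x^*>\eps_n)\sim-\frac{(2a-1)n\eps_n^2}{2b^2\sigma^2}
$$
whenever $n^{-\gamma}\le\eps_n\to0$ for some $\gamma<1/2$.
\end{rem}

To describe the process away from the root, we assume that $g$ is strictly decreasing. Define $\bar x>x^*$ by
$$
-g(\bar x)=\esssup U_1 .
$$
This is the furthest point at which the errors can balance the drift. Let
$$
\cC=\{x^*,\bar x\}\cup\{x\in(x^*,\bar x):\ bg'(x)=-1\}.
$$
The interval $[1,n]$ has logarithmic length $\log n$. The next result shows that the conditioned process spends all but a bounded part of this length near $\cC$, for every gain and every level of conditioning.

\begin{thm}\label{thm-3}{\bf (Localization of the conditioned process)}
Let $g$ be strictly decreasing and let $b>0$ be arbitrary. For every $\eta>0$,
$$
\sup_{n\ge1}\ \sup_{u\in\rr}\ \ee_{n,u}\Big[\sum_{k=1}^n\frac1k\,\mathbf 1\{\dist(X_k,\cC)>\eta\}\Big]<\infty .
$$
\end{thm}

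For the main theorem we suppose that there is a point $y\in(x^*,\bar x]$ such that
\begin{equation}\label{shape}
bg'>-1\ \text{ on }(x^*,y),\qquad bg'<-1\ \text{ on }(y,\bar x).
\end{equation}
Thus either $bg'(y)=-1$ or $y=\bar x$. When $a<1$, condition (\ref{shape}) holds, for example, if $g''<0$ on $(x^*,\bar x)$, or if $g$ is linear.

\begin{thm}\label{thm-4}{\bf (Convergence to a false root)}
Let $1/2<a<1$, let $g$ be strictly decreasing, and assume (\ref{shape}). There is a continuous nonincreasing function $\phi:(0,\infty)\to(x^*,y]$, determined by $b$, $g$ and the law of $U_1$, such that
$$
\lim_{t\to0}\phi(t)=y,\qquad \lim_{t\to\infty}t^{1-a}\big(\phi(t)-x^*\big)=1,
$$
and the following holds. If $0<\eps_n\to0$ and $m_n\to\infty$, then for every $\eta>0$,
\begin{equation}\label{profile}
\lim_{M\to\infty}\limsup_{n\to\infty}\ \pp_{n,\eps_n}\Big(\max_{M\le k\le n}\big|X_k-\phi(k/m_n)\big|>\eta\Big)=0 .
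\end{equation}
In particular,
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \pp_{n,\eps_n}\Big(\max_{M\le k\le m_n/M}|X_k-y|>\eta\Big)=0 .
$$
\end{thm}

\begin{rem}
Take $b=1$, $g(x)=-2x+\frac54\arctan x$ and symmetric errors $\pm1$. Then $x^*=0$, $a=3/4$ and $y=1/2$. Given $X_n>n^{-1/8}$, the iterates stay near $1/2$ for $1\ll k\ll\sqrt n$, and near $0$ for $\sqrt n\ll k\le n$. Since $-g(1/2)<1/2$, the same is true for every centered bounded error law with $\esssup U_1\ge1/2$.
\end{rem}

\begin{rem}
Conditioning on $X_n-x^*<-\eps_n$ is covered by reflection, and conditioning on $|X_n-x^*|>\eps_n$ gives a mixture of the two one-sided laws. Our proofs use the independence of the errors, and we make no claim for general martingale differences.
\end{rem}

\section{Proofs of main results}
After a translation we may take $x^*=0$. Put
$$
f=-bg,\qquad \pi(x)=x-f(x),\qquad \rho=\pi'(0)=1-a,\qquad \xi_k=bU_k .
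$$
Let $\FF_k=\sigma(\xi_1,\dots,\xi_k)$ and $\Lambda(\lambda)=\log\ee e^{\lambda\xi_1}$. The recursion (\ref{sa}) is equivalent to
\begin{equation}\label{sum}
kX_k=\sum_{i=0}^{k-1}\pi(X_i)+\sum_{i=1}^k\xi_i,\qquad k\ge1,
\end{equation}
and $bg'(x)=-1$ means $\pi'(x)=0$. Condition $(3)$ gives $bK_1\le f(x)/x\le bK_2$. Hence, for $k+1\ge bK_2$,
$$
|X_{k+1}|\le\Big(1-\frac{bK_1}{k+1}\Big)|X_k|+\frac{bK_u}{k+1}\le\max\Big\{|X_k|,\frac{K_u}{K_1}\Big\}.
$$
So there is a deterministic $B$ such that
\begin{equation}\label{bdd}
|X_k|\le B,\qquad |X_{k+1}-X_k|\le\frac{B}{k+1},\qquad k\ge0 .
\end{equation}

\begin{lem}\label{lem-comp}
There is $k_0$ such that, for $n\ge k\ge k_0$, $u\in\rr$ and $A\in\FF_k$,
$$
\pp_{n,u}(A)\le\sup_{v\in\rr}\pp_{k,v}(A).
$$
\end{lem}

\begin{proof}
By (\ref{bdd}), the process is unchanged if, for the purpose of this proof, we modify $f$ outside $[-B,B]$ so that it is globally Lipschitz. Let $k_0$ exceed its Lipschitz constant. For $j\ge k_0$, the map $x\mapsto x+(\xi_{j+1}-f(x))/(j+1)$ is an increasing homeomorphism of $\rr$. Thus $\{X_n>u\}=\{X_k>Y\}$, where $Y$ is a function of $\xi_{k+1},\dots,\xi_n$ and so is independent of $\FF_k$. Therefore
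\begin{align*}
\pp(A,\,X_n>u)&=\int\pp(A,\,X_k>v)\,\pp(Y\in dv)\\
&\le\sup_v\pp_{k,v}(A)\int\pp(X_k>v)\,\pp(Y\in dv),
\end{align*}
and the last integral equals $\pp(X_n>u)$.
\end{proof}

\begin{lem}\label{lem-gauss}
If $a>1/2$, then $\pp(|X_k|>x)\le Ce^{-ckx^2}$ for all $k\ge1$ and $x>0$.
\end{lem}

\begin{proof}
Fix $a'$ with $1/2<a'<\min\{a,1\}$, and $h>0$ such that $f(x)/x\ge a'$ for $0<|x|\le h$. Choose an odd integer $q\ge3$ with $qbK_1\ge2a'$, and let $\psi(x)=x+h^{1-q}x^q$. The ratio $x\psi'(x)/\psi(x)$ lies in $[1,q]$, and it is at least $q/2$ for $|x|\ge h$. It follows that $a'\le\psi'(x)f(x)/\psi(x)\le qbK_2$ for all $x\ne0$. By Taylor's formula and (\ref{bdd}), $W_i=\psi(X_i)$ satisfies
$$
W_{i+1}=\Big(1-\frac{\alpha_i}{i+1}\Big)W_i+\frac{\psi'(X_i)\xi_{i+1}}{i+1}+O(i^{-2}),
$$
where $\alpha_i\in[a',qbK_2]$ is $\FF_i$-measurable and the constant in the error term is deterministic.

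For $\lambda>0$ put $\lambda_i=\lambda\big((i+1)/(k+1)\big)^{a'}$. If $i\ge i_0:=\lceil qbK_2\rceil$, then $0\le\lambda_{i+1}(1-\alpha_i/(i+1))\le\lambda_i$. Since $\Lambda(t)\le Ct^2$, we get
$$
\ee\cosh(\lambda_{i+1}W_{i+1})\le\exp\big(C(\lambda_{i+1}^2+\lambda_{i+1})i^{-2}\big)\,\ee\cosh(\lambda_iW_i).
$$
We iterate from $i_0$ to $k$ and use $1/2<a'<1$ to obtain
$$
\ee\cosh(\lambda W_k)\le\exp\big(C\lambda^2/k+C\lambda k^{-a'}\big)\le C\exp(C\lambda^2/k).
$$
As $|W_k|\ge|X_k|$, Markov's inequality with $\lambda$ a small multiple of $kx$ proves the claim for $k\ge i_0$. The remaining $k$ are covered by (\ref{bdd}).
\end{proof}

\begin{lem}\label{lem-local}
Let $a>1/2$ and $0<\gamma<1/2$. There are $\delta\in(0,1)$ and $\eta_0,c,C>0$ such that, for $k\ge1$ and $v\le\eta_0$,
$$
\pp_{k,v}\Big(\max_{k/2\le j\le k}\big|X_j-(k/j)^\rho v^+\big|>(v^+)^{1+\delta}+Ck^{-\gamma}\Big)\le Ce^{-k^c},
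$$
where $v^+=\max\{v,0\}$.
\end{lem}

\begin{proof}
Put
$$
\kappa=\tfrac12\min\big\{1,\ a-\tfrac12,\ \gamma^{-1}-2\big\},\quad \delta=\frac\kappa3,\quad \tau^2=\frac{b^2\sigma^2}{2a-1},\quad N=\frac{kv^2}{\tau^2}.
$$
In the first three steps we assume $k^{-\gamma}\le v\le\eta_0$, so that
\begin{equation}\label{range}
k\ge\eta_0^{-1/\gamma},\qquad kv^2\ge\max\{k^{1-2\gamma},v^{-2\kappa}\}.
\end{equation}
The constants in these steps do not depend on $\eta_0$, which is taken sufficiently small.

{\bf Step 1: Linearization.} Let $\ell=\lceil k\sqrt v\rceil$, so that $v^{-3/2}\le\ell<k/2$. By Lemma \ref{lem-gauss} and (\ref{range}), there is a constant $D$ for which the event
$$
H=\big\{|X_i|\le Dv\sqrt{k/i}\ \text{ for }\ell\le i\le k\big\}
$$
satisfies $\pp(H^c)\le Cke^{-2N}\le e^{-N}$. On $H$ we have $|X_i|\le Dv^{3/4}$ for $\ell\le i\le k$. Since $f(x)=ax+O(x^2)$,
$$
(i+1)^aX_{i+1}-i^aX_i=(i+1)^{a-1}\big(\xi_{i+1}+O(X_i^2+|X_i|/i)\big).
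$$
Set $G_j=j^{-a}\sum_{i=\ell+1}^ji^{a-1}\xi_i$. Summation shows that on $H$, for $k/2\le j\le k$,
\begin{equation}\label{lin}
|X_j-G_j|\le(\ell/j)^a|X_\ell|+Cv^{3/2}\le C_1v^{1+\kappa}.
\end{equation}

Write $R=(k/j)^\rho$. For these $j$ we have $\sum_{i=\ell+1}^ji^{2a-2}=\frac{j^{2a-1}}{2a-1}(1+O(v^\kappa))$. Hence, for $|t|\le1$,
$$
\Var(G_k+tG_j)=\frac{\tau^2}k\Big(1+2tR+t^2\frac kj+O(v^\kappa)\Big).
$$
Let $\theta=kv/\tau^2$. The coefficient of each $\xi_i$ in $\theta(G_k+tG_j)$ is $O(v(k/i)^\rho)=O(v^{3/4})$. Expanding $\Lambda$ at the origin gives
\begin{equation}\label{mgf}
\log\ee e^{\theta(G_k+tG_j)}=\frac N2\Big(1+2tR+t^2\frac kj+O(v^\kappa)\Big).
\end{equation}

{\bf Step 2: A lower bound.} Let $\theta'=(1+D_1v^\kappa)\theta$, where $D_1$ is a constant and $D_1v^\kappa\le1$. Let $\widetilde\pp$ have density proportional to $e^{\theta'G_k}$. Expanding $\Lambda'$ and $\Lambda''$ in the same way, we see that under $\widetilde\pp$ the variable $G_k/v$ has mean $1+D_1v^\kappa+O(v^\kappa)$ and variance $O(1/(kv^2))=O(v^{2\kappa})$. The implied constants do not depend on $D_1$. For $D_1$ large, Chebyshev's inequality yields
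$$
\widetilde\pp\big(C_1v^\kappa<G_k/v-1<2D_1v^\kappa\big)\ge\tfrac12 .
$$
On this event $d\pp/d\widetilde\pp\ge\exp(-N/2-CNv^\kappa)$. By (\ref{lin}), its intersection with $H$ is contained in $\{X_k>v\}$. Since $\pp(H^c)\le e^{-N}$ and $Nv^\kappa$ is large,
\begin{equation}\label{lower}
\pp(X_k>v)\ge\exp\big(-N/2-CNv^\kappa\big).
\end{equation}

{\bf Step 3: An upper bound.} Take $t=\pm v^\delta/2$. On the event
$$
H\cap\big\{X_k>v,\ \pm(X_j-Rv)>v^{1+\delta}\big\},
$$
(\ref{lin}) gives $\theta(G_k+tG_j)\ge N(1+tR+v^{2\delta}/2-Cv^\kappa)$. By (\ref{mgf}) and $k/j\le2$, this event has probability at most
$$
\exp\big(-N/2-Nv^{2\delta}/4+CNv^\kappa\big).
$$
We sum over $j$ and the two signs, add $\pp(H^c)$, and divide by (\ref{lower}). As $\kappa=3\delta$, the probability in the lemma is at most $Ck\exp(-Nv^{2\delta}/8)$. This suffices, because (\ref{range}) gives
$$
Nv^{2\delta}\ge c(kv^2)^{2/3}\ge ck^{2(1-2\gamma)/3}.
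$$

{\bf Step 4: The case $v<k^{-\gamma}$.} We may assume that $k$ is large. By (\ref{lower}),
$$
\pp(X_k>v)\ge\pp(X_k>k^{-\gamma})\ge\exp(-Ck^{1-2\gamma}).
$$
So for a large constant $D_2$, Lemma \ref{lem-gauss} gives
$$
\pp_{k,v}\Big(\max_{k/2\le j\le k}|X_j|>D_2k^{-\gamma}\Big)\le Ck\exp(-k^{1-2\gamma}).
$$
Since $(k/j)^\rho v^+\le2k^{-\gamma}$, the proof is complete.
\end{proof}

In Lemmas \ref{lem-ldp}--\ref{lem-unique} we assume that $f$ is strictly increasing, while $a>0$ is arbitrary. Let $L(\alpha)=\sup_\lambda\{\lambda\alpha-\Lambda(\lambda)\}$, and write $\xi_-=\essinf\xi_1<0$ and $\xi_+=\esssup\xi_1=f(\bar x)$. The function $L$ is infinite outside $[\xi_-,\xi_+]$ and smooth in the interior, with $L(0)=L'(0)=0$. It is continuous and strictly convex on the set where it is finite.

A \emph{path} is a bounded, locally absolutely continuous function $z:[0,\infty)\to\rr$. Its action is
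$$
\cA(z)=\int_0^\infty e^{-r}L\big(f(z(r))-\dot z(r)\big)\,dr .
$$
If $\cA(z)<\infty$, then $f(z)-\xi_+\le\dot z\le f(z)-\xi_-$ almost everywhere. Such a path stays in $[f^{-1}(\xi_-),\bar x]$, since otherwise it would be unbounded. After enlarging $B$, all paths of finite action therefore belong to
$$
\cK=\{z:\ |z|\le B,\ z\text{ is $B$-Lipschitz}\},
$$
which is a compact metrizable space under locally uniform convergence. Let $X(t)$, $t\ge0$, be the linear interpolation of $(X_k)$. The past seen from time $k$ is
$$
Z_k(r)=X(ke^{-r}),\qquad r\ge0 .
$$
By (\ref{bdd}), $Z_k\in\cK$. The next lemma is the counterpart for (\ref{sa}) of the path large deviation principle in \cite{F-1}.

\begin{lem}\label{lem-ldp}
Under $\pp$, the sequence $(Z_k)$ satisfies the large deviation principle in $\cK$ with speed $k$ and good rate function $\cA$.
\end{lem}

\begin{proof}
Define a continuous map $\Psi:\cK\to C[0,1]$ by $\Psi z(0)=0$ and
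$$
\Psi z(t)=t\,z(-\log t)-\int_0^t\pi\big(z(-\log s)\big)\,ds .
$$
The function $\Psi z$ is Lipschitz, with derivative $(f(z)-\dot z)(-\log t)$. If $\Psi z=\Psi\tilde z$, then $d=z-\tilde z$ satisfies $\dot d=f(z)-f(\tilde z)$. If $d(r_0)>0$, it follows that $\dot d\ge\min_{|x|\le B}\{f(x+d(r_0))-f(x)\}>0$ on $[r_0,\infty)$, which contradicts boundedness. By symmetry $d=0$. So $\Psi$ is injective, and hence a homeomorphism onto the compact set $\Psi(\cK)$.

Let $S_k\in C[0,1]$ be the polygonal line with $S_k(j/k)=k^{-1}\sum_{i\le j}\xi_i$. Mogulskii's theorem \cite[Theorem 5.1.2 and Lemma 5.1.4]{D-Z} states that $(S_k)$ satisfies the large deviation principle for the uniform norm with speed $k$. The good rate function equals $\int_0^1L(\dot w)\,dt$ for absolutely continuous $w$ with $w(0)=0$, and is infinite otherwise. By (\ref{sum}) and (\ref{bdd}),
$$
\|\Psi Z_k-S_k\|_\infty\le C(1+\log k)/k .
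$$
Thus $(\Psi Z_k)$ satisfies the same principle, in $C[0,1]$ and hence in the closed set $\Psi(\cK)$ \cite[Theorem 4.2.13 and Lemma 4.1.5]{D-Z}. Applying $\Psi^{-1}$ gives the result.
\end{proof}

Let $I(x)=\inf\{\cA(z):z(0)=x\}$; the infimum is attained when it is finite. We call $z$ \emph{optimal} if $\cA(z)=I(z(0))<\infty$. By concatenation, every absolutely continuous $z$ on $[0,T]$ satisfies
\begin{equation}\label{dp}
I(z(0))\le\int_0^Te^{-r}L(f(z)-\dot z)\,dr+e^{-T}I(z(T)),
\end{equation}
with equality for optimal paths. The shifts $z(T+\cdot)$ of an optimal path are optimal. So is any path obtained by following an optimal path up to time $T$ and then an optimal path from $z(T)$.

\begin{lem}\label{lem-opt}
\begin{enumerate}[$(i)$]
\item $I$ vanishes only at $0$. It is finite, continuous and strictly increasing on $[0,\bar x)$, and locally Lipschitz on $(0,\bar x)$. The optimal paths starting in a compact subset of $(0,\bar x)$ form a compact set.
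\item If $z$ is optimal, $z(0)\ge0$ and $\pi(z(r))\le\pi(z(0))$ for all $r$, then $z$ is constant.
\item If $z$ is optimal and $z(0)\ge0$, then $z$ is monotone with values in $[0,\bar x]$, and it takes each value outside $\cC$ at most once.
\end{enumerate}
\end{lem}

\begin{proof}
$(i)$ A path of zero action solves $\dot z=f(z)$, whose only bounded solution is $z\equiv0$. Constant paths give $I(x)\le L(f(x))$. Hence $I$ is finite on $[0,\bar x)$ and continuous at $0$. If $0<x<x'$, the solution of $\dot z=f(z)$ goes from $x$ to $x'$ in some time $T>0$, and (\ref{dp}) gives
\begin{equation}\label{incr}
I(x)\le e^{-T}I(x').
\end{equation}
Within a compact subinterval of $(0,\bar x)$, one can travel in either direction at a fixed small speed with $L(f(z)-\dot z)$ bounded. So (\ref{dp}) also gives the Lipschitz property. The last assertion follows from the continuity of $I$ and the lower semicontinuity of $\cA$.

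$(ii)$ Let $x=z(0)$ and $\alpha=f(z)-\dot z$. Integration by parts gives
$$
\bar\alpha:=\int_0^\infty e^{-r}\alpha(r)\,dr=x-\int_0^\infty e^{-r}\pi(z(r))\,dr\ge f(x)\ge0 .
$$
By Jensen's inequality,
$$
L(f(x))\ge I(x)=\cA(z)\ge L(\bar\alpha)\ge L(f(x)).
$$
All these terms are therefore equal and finite. Strict convexity forces $\alpha=\bar\alpha=f(x)$ almost everywhere. Thus $\dot z=f(z)-f(x)$ with $z(0)=x$, and so $z\equiv x$.

$(iii)$ If $z$ reaches $0$, the rest of the path has zero action and stays at $0$. Hence $0\le z\le\bar x$. Suppose that $z(r_1)=z(r_2)=x$ with $r_1<r_2$. By equality in (\ref{dp}), the periodic repetition of $z|_{[r_1,r_2]}$ has action $I(x)$, so it is optimal. Shift it so that it starts where $\pi(z)$ is largest. By $(ii)$ it is constant. Thus the level sets of $z$ are intervals, and $z$ is monotone.

We have also shown that the constant path $x$ is optimal. Suppose that $0<x<\bar x$, and let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,\infty)$. Then
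$$
0=\frac{d}{dh}\cA(x+h\chi)\Big|_{h=0}=-L'(f(x))\,\pi'(x)\int_0^\infty e^{-r}\chi(r)\,dr .
$$
Since $L'(f(x))>0$, we get $\pi'(x)=0$, that is, $x\in\cC$.
\end{proof}

A closed set $F\subset\cK$ will be called \emph{forbidden} if all its paths start in $(0,\bar x)$ and none of them is optimal. We say that a property depending on $M$ and $n$ holds \emph{with overwhelming probability} if it fails with $\pp_{n,u}$-probability at most $Ce^{-cM}$, for all $1\le M\le n$ and all $u$. In proving such a statement we may assume that $M$ is large.

\begin{lem}\label{lem-forb}
Let $F$ be forbidden and $\eta>0$. With overwhelming probability,
$$
Z_k\notin F\quad\text{and}\quad-\eta<X_k<\bar x+\eta\qquad\text{for all }k\in[M,n].
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem-comp} and summation over $k$, it suffices to show that each condition fails with $\pp_{k,v}$-probability at most $Ce^{-ck}$, uniformly in $v$.

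Since $F$ is compact, there are $x_1<\bar x$ and $c>0$ such that $0<z(0)\le x_1$ and $\cA(z)\ge I(z(0))+2c$ on $F$. Suppose that $\pp_{k,v_k}(Z_k\in F)>e^{-ck}$ along a subsequence. Then $v_k<x_1$, and we may assume that $v_k^+\to w\in[0,x_1]$. For every $h>0$ and all large $k$ in the subsequence,
$$
\pp_{k,v_k}(Z_k\in F)\le\frac{\pp(Z_k\in F,\ Z_k(0)\ge w-h)}{\pp(Z_k(0)>w+h)}.
$$
Apply Lemma \ref{lem-ldp}, let $h\to0$, and use Lemma \ref{lem-opt}$(i)$. We find
$$
\limsup\frac1k\log\pp_{k,v_k}(Z_k\in F)\le-(I(w)+2c)+I(w)=-2c,
$$
a contradiction.

Next, $\pp_{k,v}(X_k\le-\eta)$ vanishes unless $v<-\eta$. In that case it is at most $\pp(X_k\le-\eta)/\pp(X_k>-\eta)$, which is exponentially small by Lemmas \ref{lem-ldp} and \ref{lem-opt}$(i)$. Finally, $X_{k+1}\le X_k-c/(k+1)$ whenever $X_k\ge\bar x+\eta/2$. Together with (\ref{bdd}), this shows that $X_k<\bar x+\eta$ after a deterministic time.
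\end{proof}

A point $w\in(0,\bar x)$ will be called \emph{rising} if every optimal path from $w$ satisfies $z(r)>w$ for all $r>0$. It is \emph{falling} if every such path satisfies $z(r)<w$ for all $r>0$. These points act as one-way barriers for the conditioned process read backwards in time.

\begin{lem}\label{lem-bar}
Let $\eta>0$. If $w$ is rising, then with overwhelming probability
$$
X_k\ge w\ \Longrightarrow\ X_j>w-\eta\qquad\text{for all }M\le j\le k\le n .
$$
If $w$ is falling, the same holds for the implication $X_k\le w\Rightarrow X_j<w+\eta$.
\end{lem}

\begin{proof}
Let $w$ be rising, and put
$$
F_h=\{z\in\cK:\ |z(0)-w|\le h,\ z(\eta/B)\le z(0)\}.
$$
The set $F_0$ contains no optimal path. By the compactness in Lemma \ref{lem-opt}$(i)$, $F_h$ is forbidden for some $h>0$. Let $M\ge B/h$, and suppose that $X_j\le w-\eta$ and $X_k\ge w$ with $M\le j\le k\le n$. Let $i$ be the first index after $j$ with $X_i\ge w$. Then $X(t)\le X_i$ on $[j,i]$. By (\ref{bdd}), $X_i\le w+h$ and $\log(i/j)\ge\eta/B$. Hence $Z_i\in F_h$, and Lemma \ref{lem-forb} applies. For a falling point, reverse the inequalities between values of the process.
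\end{proof}

\begin{lem}\label{lem-unique}
Assume (\ref{shape}). The points of $(0,y)$ are rising and those of $(y,\bar x)$ are falling. From each $x\in(0,y)$ there is exactly one optimal path $z_x$. It is nondecreasing and tends to $y$.
\end{lem}

\begin{proof}
The function $\pi$ increases on $[0,y]$ and decreases on $[y,\bar x]$, and $\cC=\{0,y,\bar x\}$. Let $z$ be an optimal path from $x\in(0,y)$. If $z$ were nonincreasing, it would be constant by Lemma \ref{lem-opt}$(ii)$, contrary to Lemma \ref{lem-opt}$(iii)$. Hence $z$ is nondecreasing and $x$ is rising. The points of $(y,\bar x)$ are falling for the same reason.

By Lemma \ref{lem-opt}$(ii)$, any optimal path from $y$ is constant, so $z\le y$. If the limit of $z$ were some $w<y$, its shifts would converge to the constant path $w$. That path would be optimal by Lemma \ref{lem-opt}$(i)$, contrary to Lemma \ref{lem-opt}$(iii)$. So $z$ tends to $y$.

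It remains to prove uniqueness. We consider only those $r$ for which $z(r)<y$. Differentiating the equality in (\ref{dp}) gives, almost everywhere,
\begin{equation}\label{along}
\frac{d}{dr}I(z)=I(z)-L(f(z)-\dot z).
\end{equation}
At a point where $\dot z=0$, the left side vanishes because $I$ is locally Lipschitz. The right side is then negative, because constant paths in $(0,y)$ are not optimal. Hence $\dot z>0$ almost everywhere. By a change of variables, $I$ is therefore differentiable at $z(r)$ for almost every $r$.

Let $w\in(0,y)$ be a point of differentiability of $I$. Applying (\ref{dp}) to $r\mapsto w+\beta r$ and letting $T\to0$ gives
$$
I(w)\le L(f(w)-\beta)+\beta I'(w).
$$
This holds when $f(w)-\beta\in(\xi_-,\xi_+)$, and hence for all $\beta$. The right side has the unique minimizer
$$
\beta=V(w):=f(w)-\Lambda'(I'(w)).
$$
By (\ref{along}), equality holds at $(w,\beta)=(z(r),\dot z(r))$ for almost every $r$. Thus $\dot z=V(z)>0$ almost everywhere. It follows that $z$ reaches each level $x'\in(x,y)$ at the time $\int_x^{x'}dw/V(w)$, which does not depend on the choice of $z$.
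\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-1}}]
Take $\delta$ and $\eta_0$ from Lemma \ref{lem-local}. We may assume that $M$ is large. If $c$ is small, then $\Delta_M\le c$ implies $\eps\le\eta_0$. Let $A_k\in\FF_k$ be the event that $X_k\le\eta_0$ and that the inequality
\begin{equation}\label{step}
\max_{k/2\le j\le k}\big|X_j-(k/j)^\rho X_k\big|\le C_2\big(|X_k|^{1+\delta}+k^{-\gamma}\big)
\end{equation}
fails. If $v>\eta_0$, then $\pp_{k,v}(A_k)=0$. If $v\le\eta_0$, note that $v^+\le|X_k|$ on $\{X_k>v\}$. So for $C_2$ large, Lemma \ref{lem-local} and the triangle inequality give $\pp_{k,v}(A_k)\le Ce^{-k^c}$.

Now apply Lemma \ref{lem-comp} to each $A_k$, and Lemma \ref{lem-local} at time $n$. Outside an event of $\pp_{n,\eps}$-probability at most $Ce^{-M^c}$, none of $A_M,\dots,A_n$ occurs and
\begin{equation}\label{start}
|X_n-\eps|\le C_2(\eps^{1+\delta}+n^{-\gamma}).
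\end{equation}
The rest of the argument takes place outside this event and is deterministic.

Put $n_0=n$ and $n_{i+1}=\lceil n_i/2\rceil$. For $n_i\ge M$, comparison with the sums over the blocks $[n_l,n_{l-1})$ gives
\begin{equation}\label{blocks}
\sum_{l=0}^i\mu_{n_l}^\delta\le C\Delta_{n_i}.
\end{equation}
Suppose that $n_i\ge M$ and that, for a constant $D$ to be chosen,
\begin{equation}\label{ind}
|X_{n_l}|\le2\mu_{n_l}+Dn_l^{-\gamma},\qquad0\le l\le i .
\end{equation}
If $c$ is small and $M$ is large in terms of $D$, then for these $l$,
$$
X_{n_l}\le\eta_0,\qquad |X_{n_l}|^{1+\delta}\le16\mu_{n_l}^{1+\delta}+n_l^{-\gamma}.
$$
In particular (\ref{step}) holds at each of the times $n_0,\dots,n_i$. Let $n_{i+1}\le k\le n_i$. We telescope $j^\rho X_j$ along $n_0,\dots,n_i,k$ and use (\ref{start}) to get
\begin{equation}\label{tele}
|X_k-\mu_k|\le C\sum_{l=0}^i\Big(\frac{n_l}k\Big)^\rho\big(\mu_{n_l}^{1+\delta}+n_l^{-\gamma}\big)\le C_3\big(\mu_k\Delta_k+k^{-\gamma}\big).
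\end{equation}
The second inequality uses $(n_l/k)^\rho\mu_{n_l}=\mu_k$, (\ref{blocks}) and $\gamma>\rho$. The constant $C_3\ge C_2$ does not depend on $D$.

Choose $D=C_3$ and $c\le1/C_3$. Then (\ref{start}) gives (\ref{ind}) for $i=0$, and (\ref{tele}) carries it from $i$ to $i+1$ as long as $n_{i+1}\ge M$. Hence (\ref{tele}) holds for all $k\in[M,n]$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-2}}]
We apply Theorem \ref{thm-1} with $\eps=\eps_n$. If $a>1$, then $\mu_k\le\eps_n$ and $\Delta_1\le C\eps_n^\delta\to0$. If $a=1$, then $\mu_k=\eps_n$ and $\Delta_1\le\eps_n^\delta(2+\log n)$, which tends to $0$ under the hypothesis of $(ii)$. In both cases (\ref{cons}) follows.

Let $1/2<a<1$. Then $\mu_k=(m_n/k)^\rho$ and $\Delta_k\le C\mu_k^\delta$. So there is a constant $T_0$ such that, whenever $T_0m_n\le M\le n$, with $\pp_{n,\eps_n}$-probability at least $1-Ce^{-M^c}$,
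\begin{equation}\label{tail}
\big|X_k-(m_n/k)^\rho\big|\le C\big((m_n/k)^{\rho(1+\delta)}+k^{-\gamma}\big),\qquad M\le k\le n .
\end{equation}
If $(m_n)$ is bounded, this implies (\ref{cons}). Otherwise, pass to a subsequence along which $m_n\to\infty$. Fix a large $T\ge T_0$ and put $k_n=\lceil Tm_n\rceil$. Then $k_n\to\infty$ and $k_n/n\to0$. By (\ref{tail}), $\pp_{n,\eps_n}(X_{k_n}>T^{-\rho}/2)\to1$. So (\ref{cons}) fails for $\eta=T^{-\rho}/2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-3}}]
Fix $x\in(0,\bar x)\setminus\cC$. By Lemma \ref{lem-opt}$(iii)$, no optimal path has $z(0)=z(1)=x$. By compactness, there is $h>0$ such that $[x-2h,x+2h]$ is disjoint from $\cC$ and the set
$$
F^0=\{z\in\cK:\ |z(0)-x|\le h,\ |z(1)-x|\le2h\}
$$
is forbidden. Put
$$
F^\pm=\{z\in\cK:\ |z(0)-x|\le h,\ \pm(z(1)-x)\ge2h\}.
$$
Suppose that $F^+$ contains an optimal path. Follow it until it reaches $x+2h$, and continue with any optimal path from $x+2h$. The result is optimal, hence monotone, and it takes the value $x+2h$ only once. Thus either $F^+$ is forbidden or $x+2h$ is rising. Likewise, either $F^-$ is forbidden or $x-2h$ is falling.

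Apply Lemma \ref{lem-forb} to those of $F^0,F^+,F^-$ that are forbidden. For the others, apply Lemma \ref{lem-bar} to $x\pm2h$ with $\eta=h$. Since $Z_k(1)$ lies between $X_{\lfloor k/e\rfloor}$ and $X_{\lceil k/e\rceil}$, we find that with overwhelming probability, for all $k\le n$,
$$
|X_k-x|\le h\ \Longrightarrow\ |X_j-x|>h\quad\text{for all }M\le j\le k/e .
$$
On this event, all visits to $[x-h,x+h]$ during $[M,n]$ occur in $(k/e,k]$, where $k$ is the last such visit. The reciprocals of the visiting times therefore add up to at most $2$.

The compact set $\{x\in[0,\bar x]:\dist(x,\cC)\ge\eta\}$ is covered by finitely many such intervals, say $q$ of them. Lemma \ref{lem-forb} excludes values outside $(-\eta,\bar x+\eta)$. Hence the sum $\Sigma_n$ in the theorem satisfies
$$
\pp_{n,u}\big(\Sigma_n>1+\log M+2q\big)\le Ce^{-cM}
$$
for all $M\ge1$, the case $M>n$ being trivial. This bounds $\ee_{n,u}\Sigma_n$ uniformly in $n$ and $u$.
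\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm-4}}]
All probabilities in this proof refer to $\pp_{n,\eps_n}$.

{\bf Step 1: Times of order $m_n$.} Put $\Phi_n(t)=X(\min\{tm_n,n\})$ for $t>0$. As functions of $\log t$, these are bounded by $B$ and $B$-Lipschitz. Their laws are therefore tight for locally uniform convergence on $(0,\infty)$. Let $\Phi$ be a subsequential limit in law. Since $m_n\to\infty$ and $n/m_n\to\infty$, (\ref{tail}) shows that almost surely
\begin{equation}\label{p1}
\Phi(t)\sim t^{-\rho},\qquad t\to\infty .
\end{equation}

For fixed $t$, the path $Z_{\lfloor tm_n\rfloor}$ converges in law, along the subsequence, to $r\mapsto\Phi(te^{-r})$. The paths in $\cK$ that start in $(0,\bar x)$ and are not optimal form an open set. It is a countable union of open sets with forbidden closures. By Lemma \ref{lem-forb} and the portmanteau theorem, the limit law gives it no mass.

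We apply this to all rational $t$, and recall that shifts of optimal paths are optimal. By (\ref{p1}) and Lemma \ref{lem-unique}, almost surely, for all sufficiently large $t$,
\begin{equation}\label{p2}
\Phi(te^{-r})=z_{\Phi(t)}(r),\qquad r\ge0 .
\end{equation}

At most one continuous function has the properties (\ref{p1}) and (\ref{p2}). Indeed, suppose that $\phi_1$ and $\phi_2$ both have them. For small $x>0$, let $t_i$ be the largest solution of $\phi_i(t)=x$. By (\ref{p2}), $\phi_1(t)=\phi_2(t\,t_2/t_1)$ for $t\le t_1$. By (\ref{p1}), $t_1\sim t_2\sim x^{-1/\rho}$ as $x\to0$. Letting $x\to0$ gives $\phi_1=\phi_2$.

Call this function $\phi$. It is determined by $f$ and $L$. By (\ref{p2}) and Lemma \ref{lem-unique}, it is nonincreasing, takes values in $(0,y]$, and tends to $y$ at the origin. We have shown that $\Phi_n\to\phi$ locally uniformly, in probability.

{\bf Step 2: Late times.} Let $0<\eta<y$, and assume also that $\eta<\bar x-y$ if $y<\bar x$. Take $T$ large. Then $0<\phi\le\eta$ on $[T,\infty)$. By (\ref{tail}), with probability tending to one, $|X_k|\le\eta$ for all $k\in[Tm_n,n]$.

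{\bf Step 3: Early times.} Choose $t_0\in(0,T)$ with $\phi(t_0)>y-\eta$, and put $k_n=\lceil t_0m_n\rceil$. By Step 1, with probability tending to one,
$$
y-\eta\le X_{k_n}\le y+\eta,\qquad \max_{k_n\le k\le Tm_n}|X_k-\phi(k/m_n)|\le\eta .
$$
The point $y-\eta$ is rising. By Lemma \ref{lem-bar}, outside a further event of probability at most $Ce^{-cM}$, we have $X_k>y-2\eta$ for $M\le k\le k_n$. In the same sense $X_k<y+2\eta$ for these $k$. When $y<\bar x$ this follows from Lemma \ref{lem-bar} at the falling point $y+\eta$, and when $y=\bar x$ it follows from Lemma \ref{lem-forb}.

Since $y-\eta<\phi\le y$ on $(0,t_0]$, the three steps together give
$$
\limsup_{n\to\infty}\ \pp_{n,\eps_n}\Big(\max_{M\le k\le n}|X_k-\phi(k/m_n)|>3\eta\Big)\le Ce^{-cM}.
$$
This proves (\ref{profile}). The last assertion of the theorem follows because $\phi(t)\to y$ as $t\to0$.
\end{proof}

\begin{rem}\label{rem-fixed}
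Let $g$ be strictly decreasing and assume (\ref{shape}), with no further condition on $a$. For fixed $\eps\in(0,y)$, Lemmas \ref{lem-ldp}, \ref{lem-opt} and \ref{lem-unique}, together with (\ref{incr}), give $Z_n\to z_\eps$ in $\pp_{n,\eps}$-probability. Step 3 then yields (\ref{profile}) with $\eps_n=\eps$ and with $z_\eps(\log(n/k))$ in place of $\phi(k/m_n)$. So the same false root appears under large deviations. In particular $\pp_{n,\eps}(X_{\lfloor\sqrt n\rfloor}>y/2)\to1$, and by a diagonal argument this remains true along some sequence $\eps_n\to0$. Condition (\ref{shape}) is compatible with $a=1$. Hence the strict inequality in Theorem \ref{thm-2}$(i)$ cannot be relaxed.
\end{rem}

\begin{thebibliography}{99}

\bibitem{B} J. R. Blum, Approximation methods which converge with probability one, Ann. Math. Statist. 25 (1954), 382--386.

\bibitem{B-W} A. Budhiraja and A. Waterbury, Empirical measure large deviations for reinforced chains on finite spaces, Systems Control Lett. 169 (2022), 105379.

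\bibitem{Ca} D. Cass, Optimum growth in an aggregative model of capital accumulation, Rev. Econom. Stud. 32 (1965), 233--240.

\bibitem{C} K. L. Chung, On a stochastic approximation method, Ann. Math. Statist. 25 (1954), 463--483.

\bibitem{D-Z} A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, New York, 1998.

\bibitem{F-1} S. Franchini, Large deviations for generalized P\'olya urns with arbitrary urn function, Stochastic Process. Appl. 127 (2017), 3372--3411.

\bibitem{F-2} S. Franchini, Large deviations for generalized P\'olya urns with nonbinary increments, arXiv:2506.22234.

\bibitem{Ha} R. F. Hartl, A simple proof of the monotonicity of the state trajectories in autonomous control problems, J. Econom. Theory 41 (1987), 211--215.

\bibitem{H} H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu, A weak convergence approach to large deviations for stochastic approximations, arXiv:2502.02529.

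\bibitem{J-H} R. L. Jack and R. J. Harris, Giant leaps and long excursions: fluctuation mechanisms in systems with long-range memory, Phys. Rev. E 102 (2020), 012154; arXiv:2003.03587.

\bibitem{R-M} H. Robbins and S. Monro, A stochastic approximation method, Ann. Math. Statist. 22 (1951), 400--407.

\bibitem{S} J. Sacks, Asymptotic distribution of stochastic approximation procedures, Ann. Math. Statist. 29 (1958), 373--405.

\bibitem{S-Y-M} J. N. Shi, Q. Yin and Y. Miao, Moderate deviation principle for a stochastic approximation process, arXiv preprint, May 2026.

\bibitem{Si} D. Siegmund, The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes, Ann. Probab. 4 (1976), 914--924.

\bibitem{W} M. Woodroofe, Normal approximation and large deviations for the Robbins--Monro process, Z. Wahrsch. Verw. Gebiete 21 (1972), 329--338.

\end{thebibliography}
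\end{document}
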